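# On Stability of Distributed Filters: A Counterexample and Short Proofs of Two Corrected Statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed filters let networked agents track a state that none of them may be able to observe alone. The main theorem of Talebi, Werner, Gupta and Huang asserts that, for given primitive scalar combination weights, such a filter can be stabilized under the centralized conditions of detectability and stabilizability. This assertion is false, so it has no proof at full strength. A three-node counterexample is given for every state matrix of spectral radius greater than one. Two corrected statements are then proved for time-invariant, collectively detectable models and fixed primitive weights. If the scalar weights may be replaced by matrices on the same links, the conclusion holds for every state matrix. If the filter is left unchanged, it holds whenever the spectral radius is at most one, or exceeds one by a sufficiently small amount that depends on the weights and the state dimension. Both proofs rest on one linear identity and need no Riccati theory.

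## I. Introduction

Sensor networks and other multi-agent systems often have to track a state from observations scattered among their agents. A central processor can do so if the pooled observations make the system detectable. In a distributed filter, each agent instead corrects its own estimate and averages it with those of its neighbours, once per sample. A basic question is whether the centralized condition still suffices.

For several filters with matrix-valued combination weights, it does. The observer of [2] is built from a sensor-by-sensor decomposition of the state and from spanning trees. Information-weighted Kalman filters are analysed in [3], [4] through coupled Riccati recursions, assuming collective observability and an invertible state matrix. Closest to the present work are the Gramian-based observers of Rego and co-authors [5], [6]. For scalar weights, Khan and Jadbabaie [7] observed, for a related estimator, that unstable dynamics can outrun the network. Nevertheless, [1, Theorem 1] asserts that the centralized conditions suffice for any primitive scalar weights.

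That assertion is refuted below (Theorem 1), and two replacements are proved under collective detectability. Theorem 2 keeps the whole class of systems and the form of the gains, but uses matrix weights. Its proof exhibits the error matrix, on the modes that need correction, as similar to an explicit stable Kronecker product. Theorem 3 keeps the filter of [1], but restricts the spectral radius of the state matrix. Consequently, for a given state matrix, the assertion of [1] holds on all networks exactly when that spectral radius is at most one.

***Mathematical Notations***: Matrices are real, although eigenvectors may be complex. Inequalities between symmetric matrices are in the positive semidefinite order.

- $\mathbf 1$, $e_l$, $I$: all-ones vector, $l$th coordinate vector, identity matrix
- $(\cdot)^{\mathsf T}$, $(\cdot)^{-\mathsf T}$: transpose, inverse transpose
- $\rho(\cdot)$: spectral radius
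- $\|\cdot\|$: Euclidean norm and its induced matrix norm
- $\operatorname{diag}\{\cdot\}$, $\operatorname{col}\{\cdot\}$: block-diagonal and block-column matrices
- $\otimes$: Kronecker product

## II. Preliminaries & Background

### A. Network Model

The agents are the nodes $1,\dots,N$ of a connected graph. The neighbourhood $\mathcal N_l$ consists of node $l$ and the nodes linked to it.

### B. Distributed Filtering Problem

The state $x_n\in\mathbb R^d$ and the observation at node $l$ obey

$$x_{n+1}=Ax_n+v_n,\qquad y_{l,n}=H_lx_n+w_{l,n}. \tag{1}$$

**Assumption 1.** The noises are mutually independent, zero-mean, white Gaussian sequences with constant covariances. The covariance of $v_n$ is $\Sigma_v$.

Each node has a weighting matrix $R_l>0$. Write

$$H_{\rm col}=\operatorname{col}\{H_l\},\qquad Q_l=H_l^{\mathsf T}R_l^{-1}H_l.$$

By the Hautus test, $\{A,H_{\rm col}\}$ is observable if and only if $H_{\rm col}$ annihilates no eigenvector of $A$. It is detectable if and only if this holds for the eigenvalues of modulus at least one.

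## III. Distributed Filtering Framework

### A. Filtering Operations

Node $l$ performs

$$\begin{aligned}\phi_{l,n+1}&=(I-G_lH_l)A\hat x_{l,n}+G_ly_{l,n+1},\\ \hat x_{l,n+1}&=\sum_{i}W_{l,i}\,\phi_{i,n+1},\end{aligned} \tag{2}$$

where $\sum_iW_{l,i}=I$ and $W_{l,i}=0$ for $i\notin\mathcal N_l$. The filter of [1] is the case of *scalar weights*, $W_{l,i}=c_{l,i}I$, with gains of the form

$$G_l=M_lH_l^{\mathsf T}R_l^{-1}. \tag{3}$$

**Assumption 2.** The given matrix $C=[c_{l,i}]$ is right-stochastic, satisfies $c_{l,i}=0$ for $i\notin\mathcal N_l$, and is primitive. That is, $C^k$ has positive entries for all $k$ at least some $k_0$.

By the Perron–Frobenius theorem, $1$ is a simple eigenvalue of $C$ and all other eigenvalues have modulus less than one. Moreover, there is a vector $\pi$ with positive entries such that $\pi^{\mathsf T}C=\pi^{\mathsf T}$ and $\pi^{\mathsf T}\mathbf 1=1$.

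### B. Stability and Convergence Analysis

By (1) and (2), the network error $\mathcal E_n=\operatorname{col}\{x_n-\hat x_{l,n}\}$ satisfies

$$\mathcal E_{n+1}=\mathcal B\,\mathcal E_n+\mathcal U_n,\qquad \mathcal B_{l,i}=W_{l,i}(I-G_iH_i)A, \tag{4}$$

where block $l$ of $\mathcal U_n$ is $\sum_iW_{l,i}\big((I-G_iH_i)v_n-G_iw_{i,n+1}\big)$.

The error is *globally stable* if $\rho(\mathcal B)<1$. The sequence $\mathcal U_n$ is zero-mean and white, with a constant covariance $\Sigma_{\mathcal U}$. Global stability therefore implies that, from any square-integrable initial error, the mean error tends to zero and the error covariance tends to $\sum_{k\ge0}\mathcal B^k\Sigma_{\mathcal U}(\mathcal B^k)^{\mathsf T}$.

*Remark 1.* In [1] the observation in (2) carries the index $n$, but the error recursion derived there corresponds to an observation of $x_{n+1}$. For scalar weights, $\mathcal B$ is exactly the matrix $\mathcal{CF}$ of [1].

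The statement under examination is as follows.

> **Claim** [1, Theorem 1]. Let $\{A,H_{\rm col}\}$ be detectable and $\{A,\Sigma_v^{1/2}\}$ stabilizable. Then some matrices $M_l$ make the error of (2), with scalar weights and gains (3), globally stable.

**Theorem 1.** *For every $A$ with $\rho(A)>1$, there is a three-node model that satisfies Assumptions 1 and 2 and the hypotheses of the Claim, but for which the scalar-weight filter has $\rho(\mathcal B)>1$ for all gains $G_l$.*

*Proof of Theorem 1.* Let $Au=\lambda u$ with $u\ne0$ and $|\lambda|>1$. Choose $0<\eta<1/2$ such that $(1-\eta)|\lambda|>1$, and take

$$C=\begin{bmatrix}1-2\eta&\eta&\eta\\ \eta&1-\eta&0\\ \eta&0&1-\eta\end{bmatrix},\qquad z=\begin{bmatrix}0\\1\\-1\end{bmatrix}.$$

Let $H_1=\Sigma_v=I$, and let $H_2,H_3$ be any matrices that annihilate $u$, for instance zero. All the hypotheses hold. For $l=2,3$ and any gain, $(I-G_lH_l)Au=\lambda u$. Since $z_1=0$,

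$$\mathcal B(z\otimes u)=\lambda\,(Cz)\otimes u=(1-\eta)\lambda\,(z\otimes u).\qquad\blacksquare$$

*Remark 2.* Take $A=2$, $H_2=H_3=0$ and the Metropolis weights $\eta=1/3$. The difference $\hat x_{2,n}-\hat x_{3,n}$ is then multiplied by $4/3$ at each step, whatever node 1 sends. Thus the step in [1] that passes from primitivity to $\rho((\mathcal{CF})^k)<1$ fails. The eigenvector does not depend on the gains, so time-varying gains do not help, and the asymptotic unbiasedness asserted in [1, Theorem 2] fails too. The mechanism is dual to the known loss of controllability in symmetric consensus networks [8].

The corrected statements need two lemmas. The first sets aside the modes that are already stable. Note that a change of state coordinates $x\mapsto Vx$ acts by

$$A\mapsto VAV^{-1},\quad H_l\mapsto H_lV^{-1},\quad M_l\mapsto VM_lV^{\mathsf T},\quad W_{l,i}\mapsto VW_{l,i}V^{-1}.$$

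It preserves the form (3), scalar weights, and the spectrum of $\mathcal B$. One may therefore assume that

$$A=\operatorname{diag}\{A^{\rm u},A^{\rm s}\},\qquad H_l=[\,H_l^{\rm u}\ \ H_l^{\rm s}\,],$$

where all eigenvalues of $A^{\rm u}$ have modulus at least one and $\rho(A^{\rm s})<1$. Either block may be absent.

**Lemma 1.** *If $\{A,H_{\rm col}\}$ is detectable, then $\{A^{\rm u},H^{\rm u}_{\rm col}\}$ is observable. If $M_l^{\rm u}>0$ and $W_{l,i}^{\rm u}$ give a globally stable error for this smaller model, then*

$$M_l=\operatorname{diag}\{M_l^{\rm u},\tau I\},\qquad W_{l,i}=\operatorname{diag}\{W_{l,i}^{\rm u},c_{l,i}I\}$$

*do so for the full model, for all small $\tau>0$.*

*Proof.* The first statement follows from the Hautus test. For $\tau=0$, list the $\rm u$-coordinates of all nodes first. Then $\mathcal B$ is block upper triangular, and its diagonal blocks are the error matrix of the smaller model and $C\otimes A^{\rm s}$. Hence $\rho(\mathcal B)<1$. This persists for small $\tau$ by continuity of eigenvalues. $\blacksquare$

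The second lemma concerns a discounted Gramian, an infinite-horizon form of the construction in [5], [6].

**Lemma 2.** *Let Assumption 2 hold, let $\{A,H_{\rm col}\}$ be observable, and let all eigenvalues of $A$ have modulus at least one. For $0<\beta<1$, the matrices*

$$S_l=\sum_{k\ge0}\beta^k(A^{-k})^{\mathsf T}\Big(\sum_j[C^k]_{l,j}Q_j\Big)A^{-k},\qquad \Omega_l=\sum_ic_{l,i}S_i$$

*are positive definite and satisfy*

$$(S_l-Q_l)A=\beta A^{-\mathsf T}\Omega_l. \tag{5}$$

*Proof.* The series converges because $\rho(\sqrt\beta A^{-1})<1$ and $C^k$ is stochastic. Its first term is $Q_l$. Since $C^k=CC^{k-1}$, the remaining terms sum to $\beta A^{-\mathsf T}\Omega_lA^{-1}$, which gives (5).

If $x^{\mathsf T}S_lx=0$, primitivity gives $H_{\rm col}A^{-k}x=0$ for all $k\ge k_0$. The vector $A^{-(k_0+d-1)}x$ is then annihilated by $H_{\rm col}A^j$ for $0\le j<d$, so $x=0$ by observability. Thus every $S_l$, and hence every $\Omega_l$, is positive definite. $\blacksquare$

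**Theorem 2** (every state matrix, matrix weights). *Let Assumption 2 hold and let $\{A,H_{\rm col}\}$ be detectable. There are constant matrices $M_l>0$ and $W_{l,i}$, with $\sum_iW_{l,i}=I$ and $W_{l,i}=0$ whenever $c_{l,i}=0$, for which the error of (2) with gains (3) is globally stable.*

*Proof of Theorem 2.* By Lemma 1, the hypotheses of Lemma 2 may be assumed. Fix $0<\beta<1$ and set

$$M_l=S_l^{-1},\qquad W_{l,i}=c_{l,i}\Omega_l^{-1}S_i.$$

These weights sum to $I$. By (4) and (5),

$$\mathcal B_{l,i}=c_{l,i}\Omega_l^{-1}(S_i-Q_i)A=\Omega_l^{-1}\big(\beta c_{l,i}A^{-\mathsf T}\big)\Omega_i.$$

So $\mathcal B$ is similar to $\beta\,C\otimes A^{-\mathsf T}$, and $\rho(\mathcal B)=\beta\rho(A^{-1})\le\beta<1$. $\blacksquare$

*Remark 3.* Neither the existence of stable matrix-weighted observers [2], [5] nor this rule for forming the weights [3] is new. For a single node, the similarity is familiar from Lyapunov-equation gain design [9]. The simplification is that, with the series left untruncated, the similarity holds exactly for the whole network. No Lyapunov function, Riccati bound, spanning tree or sensor-by-sensor decomposition is then needed.

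For scalar weights, the same identity is used with $\beta$ close to one. The argument combines the low-gain idea of [9] with the splitting into average and disagreement used for diffusion algorithms with small step sizes [10].

**Theorem 3** (the original filter). *Let $C$ satisfy Assumption 2. There is an $\varepsilon>0$, depending only on $C$ and $d$, with the following property. If $\{A,H_{\rm col}\}$ is detectable and $\rho(A)\le1+\varepsilon$, then one matrix $M>0$, used as $M_l$ in (3) at every node, makes the error of the scalar-weight filter globally stable.*

*Proof of Theorem 3.* Let $0<\varepsilon\le1$, $\rho(A)\le1+\varepsilon$ and $\beta=(1+\varepsilon)^{-2}$. Below, $O(\varepsilon)$ denotes a quantity of norm at most $\varepsilon$ times a constant depending only on $C$ and $d$. By Lemma 1, the hypotheses of Lemma 2 may be assumed, in some dimension $m\le d$.

*Choice of gain.* Put $Q=\sum_l\pi_lQ_l$. Apply Lemma 2 to a single node with observation matrix $H_{\rm col}$ and weighting matrix $\operatorname{diag}\{R_l/\pi_l\}$. This gives $S>0$ with $A^{\mathsf T}(S-Q)A=\beta S$. Take $M=S^{-1}$ and change coordinates by $V=S^{1/2}$. Then $M=I$ and

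$$A^{\mathsf T}(I-Q)A=\beta I. \tag{6}$$

By (6) and $Q\ge0$, the eigenvalues of $I-Q$ lie in $(0,1]$. Their product is $\beta^m/(\det A)^2\ge\beta^{2m}\ge\beta^{2d}$, so each of them is at least $\beta^{2d}$. Together with $0\le\pi_lQ_l\le Q$, $(I-Q)^2\le I-Q$ and (6), this yields

$$\begin{gathered}\|Q_l\|\le\frac{1-\beta^{2d}}{\pi_l}=O(\varepsilon),\qquad \|A\|\le\beta^{-d}=1+O(\varepsilon),\\ \|(I-Q)A\|\le\sqrt\beta\le1-\frac\varepsilon2.\end{gathered} \tag{7}$$

The last bound settles the case $N=1$, so let $N\ge2$.

*Average and disagreement.* The subspace $\pi^\perp$ is invariant under $C$, and $C$ has spectral radius less than one on it. Hence $C$ is a strict contraction of $\pi^\perp$ for the inner product $\sum_{k\ge0}(C^kx)^{\mathsf T}C^ky$. Let the columns of $T$ be $\mathbf 1$, followed by a basis of $\pi^\perp$ that is orthonormal for this inner product. The first row of $T^{-1}$ is $\pi^{\mathsf T}$, and

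$$T^{-1}CT=\operatorname{diag}\{1,D\},\qquad\|D\|<1.$$

Now $\mathcal B=C\otimes A-\sum_l(Ce_le_l^{\mathsf T})\otimes(Q_lA)$, and the top-left entry of $T^{-1}Ce_le_l^{\mathsf T}T$ is $\pi_l$. By (7),

$$(T^{-1}\otimes I)\,\mathcal B\,(T\otimes I)=\begin{bmatrix}(I-Q)A&O(\varepsilon)\\ O(\varepsilon)&D\otimes A+O(\varepsilon)\end{bmatrix}.$$

Suppose that $\operatorname{col}\{a,b\}$ is an eigenvector of this matrix for an eigenvalue of modulus at least one. By (7), there is a constant $K=K(C,d)$ such that

$$\|a\|\le\Big(1-\frac\varepsilon2\Big)\|a\|+K\varepsilon\|b\|,\qquad \|b\|\le K\varepsilon\|a\|+(\|D\|+K\varepsilon)\|b\|.$$

The first inequality gives $\|a\|\le2K\|b\|$. The second then gives

$$\|b\|\le\big(\|D\|+(K+2K^2)\varepsilon\big)\|b\|.$$

Fix $\varepsilon$ so small that the factor on the right is less than one. Then $b=0$ and $a=0$, a contradiction. $\blacksquare$

Theorems 1 and 3 together give the following.

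**Corollary 1.** *For a given $A$, the Claim holds for every network, weight matrix, observation model and noise model that satisfies its hypotheses and Assumptions 1 and 2, if and only if $\rho(A)\le1$.*

Theorem 3 allows Jordan blocks on the unit circle, and neither corrected statement needs stabilizability. The gains are designed offline from the model. They differ from the Riccati gains proposed in [1], and no optimality is claimed for them. As in [1], the matrix $C$ is regarded as given. The joint design of scalar weights and gains is not treated.

## IV. Worked Examples

The first example shows that the failure does not require twin nodes or a poor initial estimate. Take two nodes with

$$A=4,\quad H_1=1,\quad H_2=0,\quad R_l=\Sigma_v=1,\quad C=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix}.$$

With scalar weights and $f=1-G_1$,

$$\mathcal B=\begin{bmatrix}3f&1\\f&3\end{bmatrix},\qquad\det\mathcal B=8f,\qquad\operatorname{tr}\mathcal B=3f+3.$$

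If $\rho(\mathcal B)\le1$, then $|f|\le1/8$ and so $\operatorname{tr}\mathcal B>2$, which is impossible. Thus $\rho(\mathcal B)>1$ for every constant gain.

The row $[1,-1]$ is a left eigenvector only when $f=1$, and in that case $[1,1]$ is a left eigenvector with eigenvalue $4$. So some left eigenvector with eigenvalue of modulus greater than one is not orthogonal to $\mathbf 1$. The state noise enters (4) as $\tfrac14\mathcal B\mathbf 1v_n$ and excites that mode. The mean-square error therefore diverges even from $\mathcal E_1=0$.

For the same model, Theorem 2 with $\beta=1/2$ gives

$$G_1=\frac{1953}{2000},\qquad [W_{l,i}]=\begin{bmatrix}\frac{375}{376}&\frac1{376}\\[2pt]\frac{125}{128}&\frac3{128}\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}\frac3{32}&\frac1{94}\\[2pt]\frac{47}{512}&\frac3{32}\end{bmatrix}.$$

The eigenvalues of $\mathcal B$ are $1/8$ and $1/16$, which are those of $\beta C/4$.

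The second example is the planar tracking model simulated in [1], with each node measuring one position coordinate and all $R_l$ equal. Each axis has state matrix $\left[\begin{smallmatrix}1&\Delta T\\0&1\end{smallmatrix}\right]$, so $\rho(A)=1$. Theorem 3 therefore applies as soon as each axis is observed by some node. Let $p$ be the sum of $\pi_l$ over the nodes observing a given axis. Summing the series for $S$ gives each of these nodes the gain

$$\frac1p\begin{bmatrix}1-\beta^2\\(1-\beta)^2/\Delta T\end{bmatrix}$$

on that axis, and zero gain on the other. This is the classical fading-memory tracking gain divided by $p$, and it stabilizes the network for $\beta<1$ close enough to one. The model simulated in [1] thus lies in the range where the Claim is true.

## V. Conclusion

For given primitive scalar weights, the centralized conditions do not guarantee that the filter of [1] can be stabilized. They guarantee it on all networks exactly when $\rho(A)\le1$. With matrix weights on the same links, collective detectability suffices for every $A$. Both positive results follow from the linear identity (5).

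## References

[1] S. P. Talebi, S. Werner, V. Gupta, and Y.-F. Huang, "On stability and convergence of distributed filters," arXiv:2102.11250, 2021.

[2] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Autom. Control*, vol. 63, no. 11, pp. 3689–3704, 2018.

[3] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, no. 3, pp. 707–718, 2014.

[4] J. Qian, P. Duan, Z. Duan, and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," arXiv:2211.11247, 2022.

[5] F. F. C. Rego, A. P. Aguiar, A. M. Pascoal, and C. N. Jones, "A design method for distributed Luenberger observers," in *Proc. 56th IEEE Conf. Decision and Control*, 2017.

[6] F. F. C. Rego, "Distributed observers for LTV systems: A distributed constructibility Gramian based approach," *Automatica*, vol. 155, art. 111117, 2023.

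[7] U. A. Khan and A. Jadbabaie, "Networked estimation under information constraints," arXiv:1111.4580, 2011.

[8] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 162–186, 2009.

[9] B. Zhou, Z. Lin, and G.-R. Duan, "A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems," *Automatica*, vol. 45, no. 1, pp. 238–244, 2009.

[10] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, no. 4–5, pp. 311–801, 2014.
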